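# A Short Proof of Zhuravlev's Completeness Theorem in Corrected Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhuravlev's completeness theorem asserts that recognition operators defined by a piecewise-linear surface and by weights of the learning objects span all matrices of estimates. As printed, it fails when two classes are complementary on the learning sample and there are at least two control objects. We prove it in all other cases, for samples of distinct points, by one application of diagonal dominance. We also determine the span in the exceptional case and give a short proof of the companion theorem on weak completeness under its original hypotheses.

## INTRODUCTION

We consider the problem of classifying a finite control sample without error. A learning sample with known membership in classes $K_1,\dots,K_l$ is given, together with a family of heuristic algorithms. Each algorithm first computes a matrix of numerical estimates and then converts it into answers by a decision rule. Possibly no member of the family answers correctly. The question is whether some linear combination of their matrices does.

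This question is central to Zhuravlev's paper [8]. He calls a family *complete* if its matrices span the whole matrix space, and notes that completeness yields a correct algorithm (Theorem 10 of [8]). The substantive step is Theorem 11 of [8], which asserts completeness of the model with a piecewise-linear separating surface. We take this as the main theorem.

Its proof in [8] uses two surfaces for each matrix entry. It estimates both resulting matrices, subtracts them, lets the weights tend to infinity, and uses the closedness of a finite-dimensional subspace. We keep Zhuravlev's first surface and his choice of large equal weights, and observe that the resulting matrices already form a basis. The second surface, the subtraction and the limit are all unnecessary. Independence follows from the classical Levy–Desplanques argument [6], which we write out.

The statement itself needs a correction. The hypothesis in [8] is that, on the learning sample, no class is contained in another. This permits two complementary classes, for which the theorem is false as soon as there are two control objects. We therefore cannot prove the printed statement in its entirety. We prove it under a necessary and sufficient hypothesis, which covers every case in which it is true and also permits nested classes.

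Zhuravlev developed the theory further in [7]. Correctness of linear closures of hyperplane algorithms was established by Dzyuba [2] and Lysenok [3]. We have not had access to the full texts of these three works. Our comparison of proofs is therefore with [8], and we claim no priority for the fact that hyperplanes suffice in Theorem 2.

The chapters are arranged as follows. The first contains the definitions. The second proves the completeness theorem in § 1 and treats the exceptional case in § 2. The third proves the weak completeness theorem for the estimates calculation model (Theorem 12 of [8]). No result of [8] is used in the proofs.

## CHAPTER I. STATEMENT OF THE PROBLEM. BASIC DEFINITIONS

### § 1. Complete Models and Correct Algorithms

Fix learning objects $S_1,\dots,S_m$ and control objects $S'_1,\dots,S'_q$, where $m,q\ge1$. The classes may intersect. Put
$$W_j=\{t: S_t\in K_j\}\subseteq\{1,\dots,m\}.$$
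A bar denotes the complement in $\{1,\dots,m\}$, and $\triangle$ denotes symmetric difference.

A *recognition operator* assigns to these data a real $q\times l$ matrix, with which we identify it. A *model* is a family of operators, and its *linear closure* is the span of their matrices. A *decision rule* converts a real matrix into a matrix of answers $1$, $0$ or "refusal" to the questions "$S'_i\in K_j$?". An *algorithm* is an operator followed by a decision rule.

**Definition 1.** An algorithm is *correct* if all its $ql$ answers are true. A decision rule is *correct* ("well-defined" in [8]) if it converts at least one real matrix into the true answers.

**Definition 2.** A model is *complete* for the given samples if its linear closure is $\mathbb R^{q\times l}$.

The linear closure of a complete model contains, in particular, the matrix required in Definition 1. It thus yields a correct algorithm with any correct decision rule. This is Theorem 10 of [8].

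### § 2. The Model with a Separating Surface

In this model the objects are identified with their descriptions, which are $m+q$ distinct points of $\mathbb R^n$. The construction in [8] also presupposes this.

An operator is specified by a piecewise-linear function $R$ and weights $\gamma_1,\dots,\gamma_m\ge c$, where $c>0$ is fixed. The two *sides* of the surface are $\{R>0\}$ and $\{R\le0\}$. Put
$$T_i=\{t: S_t\text{ is on the same side as }S'_i\},\qquad D_{iv}=T_i\triangle W_v,\qquad \gamma(D)=\sum_{t\in D}\gamma_t .$$
The matrix of the operator has entries
$$\Gamma_{iv}=\frac{\gamma(\overline{D_{iv}})}{1+\gamma(D_{iv})}.\tag{1}$$
This combines the two lines of formula (54) in [8]. In the notation used there, $\gamma(D_{iv})$ equals $Q^v_{10}+Q^v_{01}$ if $R(S'_i)>0$, and $Q^v_{11}+Q^v_{00}$ otherwise.

Any subset $P$ of the $m+q$ points can be made exactly the subset on the positive side. For nonempty $P$, take
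$$R(x)=\delta-\min_{p\in P}\|x-p\|_\infty,$$
with $\delta>0$ smaller than all distances between the points in this norm. For empty $P$, take a hyperplane with all the points on its negative side.

## CHAPTER II. COMPLETENESS OF THE MODEL WITH A SEPARATING SURFACE

### § 1. The Completeness Theorem

**Theorem 1.** *Suppose that $W_1,\dots,W_l$ are pairwise distinct and, if $q\ge2$, that no two of them are complementary. Then the model (1) is complete. Consequently, with any correct decision rule, its linear closure contains a correct algorithm.*

**Proof.** Give every learning object the weight $N=\max(c,ql)$. By (1),
$$\Gamma_{uv}=mN\ \text{ if }T_u=W_v,\qquad 0\le\Gamma_{uv}\le\frac{mN}{1+N}<m\ \text{ otherwise.}\tag{2}$$

Let $B^{ij}$ be the operator whose positive side contains exactly $S'_i$ and the learning objects of $K_j$. For this operator, $T_i=W_j$ and $T_u=\overline{W_j}$ for $u\ne i$. By hypothesis, $T_u=W_v$ holds only for $(u,v)=(i,j)$. Thus $B^{ij}$ has $mN$ in position $(i,j)$, and all its other entries lie in $[0,m)$.

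Suppose that $\sum\lambda_{ij}B^{ij}=0$, and let $\lambda_{uv}$ be a coefficient of largest modulus. The entry in position $(u,v)$ gives
$$mN|\lambda_{uv}|\le(ql-1)\,m\,|\lambda_{uv}|.$$
Since $N\ge ql$, all the coefficients vanish. Hence the $ql$ matrices $B^{ij}$ form a basis of $\mathbb R^{q\times l}$. ∎

In [8] a corollary is drawn for the model in which column $v$ is computed by (1) from its own surface $R_v$. That statement needs no hypothesis on the classes.

**Proposition 1.** *The model with a separate surface for each class is complete for arbitrary $W_1,\dots,W_l$.*

**Proof.** Give all learning objects the weight $c$, and fix the surfaces $R_v$ for $v\ne j$. Let the positive side of $R_j$ contain exactly $S'_i$ and the learning objects of $K_j$. Now move $S'_i$ alone to the other side of $R_j$. The entry $(i,j)$ changes from $mc$ to $0$, and no other entry changes. The difference of the two operators is $mcE_{ij}$, where $E_{ij}$ is the matrix unit. ∎

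### § 2. Complementary Classes. The Exact Linear Closure

Suppose that $W_u=\overline{W_v}$. Then $D_{iu}=\overline{D_{iv}}$, so
$$\Gamma_{iu}+\Gamma_{iv}=\frac{\gamma(D_{iv})}{1+\gamma(\overline{D_{iv}})}+\frac{\gamma(\overline{D_{iv}})}{1+\gamma(D_{iv})}.$$
Passing to another control object either preserves $D_{iv}$ or replaces it by its complement. Therefore
$$\Gamma_{iu}+\Gamma_{iv}\ \text{ does not depend on } i.\tag{3}$$

If instead $W_u=W_v$, then columns $u$ and $v$ coincide. Both properties pass to linear combinations, so **the hypothesis of Theorem 1 is also necessary.**

**Example 1.** Let $m=l=q=2$, $W_1=\{1\}$ and $W_2=\{2\}$. Neither set contains the other, as Theorem 11 of [8] requires. By (3), every matrix in the linear closure has equal row sums, so the model is not complete. The step that fails in [8] is inequality (68): in the complementary column, the entry claimed to be at most $m-1$ equals the total weight of the learning sample.

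The two properties just found are the only restrictions. Let $V$ be the space of real $q\times l$ matrices $X$ such that:

1°. $X_{iu}=X_{iv}$ for all $i$, whenever $W_u=W_v$;

2°. $X_{iu}+X_{iv}$ does not depend on $i$, whenever $W_u=\overline{W_v}$.

**Theorem 2.** *For arbitrary $W_1,\dots,W_l$, the linear closure of the model (1) is $V$. It is already spanned by the operators whose surfaces are hyperplanes.*

**Proof.** We have seen that the closure lies in $V$. After deleting repeated columns, we may assume that the $W_v$ are distinct. It suffices to show that a matrix $\lambda$ orthogonal to all hyperplane operators is orthogonal to $V$.

Take $\gamma_t=2^tx$ with $x\ge c$, and put
$$\varphi_D(x)=\frac1{1+\gamma(D)},\qquad \varphi_*=\varphi_{\{1,\dots,m\}}.$$
The functions $\varphi_D$ are linearly independent on $[c,\infty)$, because $\varphi_\varnothing=1$ and the others are simple fractions with distinct poles. Formula (1) reads $\varphi_*\Gamma_{iv}=\varphi_{D_{iv}}-\varphi_*$. Hence every hyperplane gives an identity in $x$:
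$$\sum_{i,v}\lambda_{iv}\,(\varphi_{D_{iv}}-\varphi_*)=0.\tag{4}$$

Choose a linear function $h$ that takes distinct values at the $m+q$ points, and use $R=h-\tau$.

**I.** Move $\tau$ across the value $h(S'_i)$. This replaces $T_i$ by its complement and leaves the other sets $T_w$ unchanged. Subtracting the two identities (4), we obtain
$$\sum_v\lambda_{iv}\,\bigl(\varphi_{D_{iv}}-\varphi_{\overline{D_{iv}}}\bigr)=0.$$
Consider the coefficient of $\varphi_{D_{iv}}$. It shows that $\lambda_{iv}=\lambda_{iu}$ if $W_u=\overline{W_v}$, and that $\lambda_{iv}=0$ if no such $u$ exists.

**II.** Put all the points on the positive side. Then $D_{iv}=\overline{W_v}$, and (4) gives $\sum_i\lambda_{iv}=0$ whenever $W_v\ne\varnothing$. This applies to at least one member of each complementary pair, and by I it then applies to both.

Now let $X\in V$. By I, only complementary pairs $\{u,v\}$ contribute to $\sum\lambda_{iv}X_{iv}$. Each pair contributes $\sum_i\lambda_{iv}(X_{iu}+X_{iv})$, which is zero by 2° and II. ∎

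A *threshold rule* with constants $c_{1j}\le c_{2j}$ answers $1$ if $X_{ij}>c_{2j}$, answers $0$ if $X_{ij}<c_{1j}$, and refuses otherwise.

**Corollary.** *Suppose that any two classes that coincide on the learning sample also coincide on the control sample, and that any two that are complementary on the learning sample are complementary on the control sample. Then, with any threshold rule, the linear closure of the model (1) contains a correct algorithm.*

**Proof.** Take $C$ larger than the moduli of all the thresholds. Put $X_{ij}=C$ if $S'_i\in K_j$, and $X_{ij}=-C$ otherwise. Then $X\in V$, and the rule converts $X$ into the true answers. ∎

In particular, when two classes partition the set of objects, a correct threshold algorithm exists even where completeness fails.

## CHAPTER III. WEAK COMPLETENESS OF THE ESTIMATES CALCULATION MODEL

### § 1. The Weak Completeness Theorem

Now let $S_t=(a_{t1},\dots,a_{tn})$ and $S'_w=(b_{w1},\dots,b_{wn})$, where the $r$th feature takes values in a space with metric $\rho_r$. An operator has nonnegative parameters $\gamma_t$, $p_r$, $\varepsilon_r$, and entries
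$$\Gamma_{wv}=\sum_{t\in W_v}\gamma_t\sum_{r=1}^np_r\,[\rho_r(a_{tr},b_{wr})\le\varepsilon_r].\tag{5}$$
The bracket equals $1$ if the inequality holds and $0$ otherwise. We use the hypotheses of Theorem 12 of [8]:

(a) The sets $W_j$ are nonempty and pairwise distinct.

(b) For every $j$ and every ordered pair $i\ne w$, there exist $t\in W_j$ and $r$ such that $\rho_r(a_{tr},b_{ir})<\rho_r(a_{tr},b_{wr})$.

**Theorem 3.** *Under (a) and (b), for each $(i,j)$ the linear closure of the model (5) contains a matrix $X$ with $X_{ij}>|X_{wv}|$ for all $(w,v)\ne(i,j)$.*

The idea of setting the thresholds at the distances to one control object and summing the resulting operators is not ours. We recall it from the work of Zhuravlev and D'yakonov on algebraic closures (see [7, 1]). The small negative coefficients below let us use (a) as stated, whereas the proof in [8] assumes that no $W_j$ contains another.

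**Proof.** Let $B_t$ be the operator with $\gamma_t=1$, all other weights zero, all $p_r=1$, and $\varepsilon_r=\rho_r(a_{tr},b_{ir})$. Put $\theta_t=1$ for $t\in W_j$, and $\theta_t=-1/(mn)$ otherwise. The matrix $X=\sum_t\theta_tB_t$ has entries
$$X_{wv}=\sum_{t\in W_v}\theta_t\,h_t(w),\qquad h_t(w)=\#\{r:\rho_r(a_{tr},b_{wr})\le\rho_r(a_{tr},b_{ir})\}.$$
Here $0\le h_t(w)\le n=h_t(i)$. Thus $X_{ij}=n|W_j|\ge1$. There are fewer than $m$ negative coefficients, so every entry exceeds $-1$.

If $w\ne i$, then (b) gives $h_t(w)<n$ for some $t\in W_j$, and hence $X_{wv}<n|W_j|$. If $w=i$ and $v\ne j$, then (a) gives
$$X_{iv}=n|W_v\cap W_j|-\frac{|W_v\setminus W_j|}{m}<n|W_j|.\qquad∎$$

### § 2. The Elementary Extension

Adjoin to the linear closure the operation that replaces the maximal entries of a matrix by $1$ and the others by $0$. It converts the matrix of Theorem 3 into $E_{ij}$. Under (a) and (b), the extended model is therefore complete, and its linear closure contains a correct algorithm with any correct decision rule. This is the conclusion of Theorems 13 and 14 of [8] for the model (5).

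Corollary 2 to Theorem 16 of [8] asserts that, for threshold rules, the linear closure suffices without this extension. That assertion is false.

**Example 2.** Take two real features with the usual metric. Let the learning objects be $(0,0),(3,3)$ in $K_1$ and $(-1,-1),(4,4)$ in $K_2$. Let the control sample be $\{1,2\}^2$, with $(1,1),(2,2)$ in $K_1$ and the other two points in $K_2$. Conditions (a) and (b) hold.

By (5), the first column $F$ of any matrix in the linear closure has the form $F(x,y)=f(x)+g(y)$. Hence
$$F(1,1)+F(2,2)=F(1,2)+F(2,1).$$
A correct threshold algorithm would make the left side greater than $2c_{21}$ and the right side less than $2c_{11}$, which is impossible.

This is the familiar parity obstruction [4]. Limitations of low-degree closures of estimates calculation models are studied in [5, 1].
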